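\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\lb}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\hn}[1]{\|#1\|_H}

\begin{document}

\title{Support Vector Machines for Additive Models:\\
A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A support vector machine (SVM) whose kernel is a sum of kernels on separate
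input variables fits an additive model. Christmann and Hable showed that, for
a convex Lipschitz continuous loss function, its risk converges to the
smallest risk in the model, however heavy the tails of the output may be.

We give an elementary proof of this theorem under its original assumptions.
The true distribution is turned into the empirical one in $n$ steps, and only
the minimal value of the regularized risk is followed along the way.
Completing a square shows that each step lowers its expectation by at most a
constant times $1/(\lb n^2)$, and consistency follows. No representer theorem,
subgradient, concentration inequality, symmetrization, or stability bound for
the estimator is needed. The underlying finite sample bound has the optimal
constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Support vector machines predict an output from an input by minimizing a
penalized average loss over a reproducing kernel Hilbert space (RKHS) $H$.
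Given a loss function $L$, a parameter $\lb>0$, and observations
$(x_1,y_1),\dots,(x_n,y_n)$, the predictor is the minimizer of
\begin{equation}\label{eq:svm}
  f\;\mapsto\;\frac1n\sum_{i=1}^n L\big(x_i,y_i,f(x_i)\big)+\lb\hn{f}^2,
  \qquad f\in H .
\end{equation}
When the input has several components, a predictor which is a sum of one
function per component is much easier to interpret than a general one. Such a
predictor is obtained by using a sum of kernels. The main theorem of
\citet[Theorem~3]{CH} states that the resulting SVM is risk consistent in the
additive model if $\lb_n\to0$ and $\lb_n^2n\to\infty$. Learning rates were
later derived under further assumptions by \citet{CZ}.

The difficulty in this theorem is that the predictor depends on the data.
Three ways to handle this dependence are well known.
\emph{(i)} Christmann and Hable use the representer theorem of
\citet[Theorem~7]{CVS}, which supplies a measurable choice of subgradients of
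the loss, and then Hoeffding's inequality in Hilbert spaces. For related
arguments see \citet{Zhang01} and \citet{Milz}.
\emph{(ii)} One can prove uniform convergence on balls of $H$ by
symmetrization and the contraction inequality, see \citet{BM}.
\emph{(iii)} One can bound the distance between the SVMs of two neighbouring
samples, and convert this into a risk bound by exchanging a training point with
a test point. This stability argument is the shortest earlier route known to
us; see \citet{BE}, \citet{Zhang03}, \citet{SSSS}, and the textbook account in
\citet[Chap.~13]{SB}.

The purpose of this paper is to prove the theorem without any of these devices.
We study the \emph{minimal value} of the regularized risk, a bounded real
random variable once the loss has been shifted. A single inequality,
(\ref{eq:step}) below, says that this value hardly decreases on average when
mass $1/n$ of the true distribution is traded for one observation. Summing it
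$n$ times is all the probabilistic work required.

Both ingredients have a history. Replacing one variable at a time is the method
of \citet{Lindeberg}. Bounding the increments of a regularized minimum by
completing a square, and then summing them, is the usual analysis of
``follow the regularized leader'' in online learning; see \citet{McMahan} and
\citet[Chap.~7]{Orabona}. Our contribution is to apply these ideas to mixtures
of the empirical and the true distribution. We are not aware of an earlier
consistency proof along these lines.

Section~\ref{sec:background} fixes the notation and recalls one standard fact
on regularized risks. Section~\ref{sec:main} states the results,
Section~\ref{sec:example} shows that the finite sample bound is sharp, and
Section~\ref{sec:discussion} compares the proof with the earlier ones. The
Appendix contains the proofs, including those of the standard facts, so that no
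result of the papers cited above is assumed.

\section{Background on support vector machines}\label{sec:background}

Consider a complete separable metric space $\cX$ and a closed set
$\cY\subset\R$, and equip $\cZ=\cX\times\cY$ with its Borel $\sigma$-algebra.
The observations $Z_i=(X_i,Y_i)$ are independent with common distribution $\P$,
and $\DD_n=\frac1n\sum_{i=1}^n\delta_{Z_i}$ is their empirical distribution.

The \emph{loss function} $L:\cX\times\cY\times\R\to[0,\infty)$ is measurable,
is convex in its last argument, and satisfies
\[
  |L(x,y,t)-L(x,y,t')|\;\le\;|L|_1\,|t-t'|
  \qquad\text{for all } x,y,t,t'
\]
with a constant $|L|_1\in(0,\infty)$. Examples are the hinge loss
$\max\{0,1-yt\}$ for $\cY=\{-1,1\}$, the $\epsilon$-insensitive loss
$\max\{0,|y-t|-\epsilon\}$, and the pinball loss
$L_\tau(x,y,t)=\max\{\tau(y-t),(\tau-1)(y-t)\}$ with $\tau\in(0,1)$.
As in \citet{CVS}, moment conditions are avoided by \emph{shifting} the loss.
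For $z=(x,y)$ and a finite nonnegative measure $\Q$ on $\cZ$, put
\[
  \ell_z(f)=L\big(x,y,f(x)\big)-L(x,y,0),
  \qquad
  \cR_\Q(f)=\int\ell_z(f)\,\Q(dz).
\]
Because $|\ell_z(f)|\le|L|_1|f(x)|$, the \emph{risk} $\cR_\Q(f)$ is finite for
every integrable $f$. Our $\cR_\P$ is the risk $\cR_{L^\star,\P}$ of
Christmann and Hable.

Let $k$ be a continuous kernel on $\cX$ with
$\|k\|_\infty=\sup_x\sqrt{k(x,x)}<\infty$, and let $H$ be its RKHS. The map
$x\mapsto k(\cdot,x)$ is continuous, its range spans a dense subspace of $H$,
and $f(x)=\langle f,k(\cdot,x)\rangle_H$. Thus $H$ is separable, and each
$f\in H$ is continuous with $|f(x)|\le\|k\|_\infty\hn{f}$. In particular, each
$\ell_z$ is a convex function on $H$ with $\ell_z(0)=0$ and
\begin{equation}\label{eq:lip}
  |\ell_z(f)-\ell_z(g)|\;\le\;\rho\,\hn{f-g},
  \qquad\text{where }\rho:=|L|_1\|k\|_\infty .
\end{equation}

For $\lb>0$, we write the \emph{regularized risk} and its \emph{minimal value}
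as
\[
  J_\Q(f)=\cR_\Q(f)+\lb\hn{f}^2,
  \qquad
  V(\Q)=\inf_{f\in H}J_\Q(f).
\]
By (\ref{eq:lip}), we have $-\rho^2\Q(\cZ)^2/(4\lb)\le V(\Q)\le0$. The
following lemma is standard.

\begin{Lemma}\label{lem:growth}
For every finite nonnegative measure $\Q$, the function $J_\Q$ has a unique
minimizer $f_\Q\in H$, and
\begin{equation}\label{eq:growth}
  J_\Q(f)\;\ge\;V(\Q)+\lb\hn{f-f_\Q}^2
  \qquad\text{for all }f\in H .
\end{equation}
If $\Q$ is the sum of a fixed measure and
$\frac1n(\delta_{z_1}+\dots+\delta_{z_i})$, then $V(\Q)$ and $f_\Q$ are
measurable functions of $(z_1,\dots,z_i)$.
\end{Lemma}

We call $f_\Q$ the SVM for $\Q$ and write $f_{\Q,\lb}$ when $\lb$ varies. The
shift changes (\ref{eq:svm}) only by a constant, so $f_{\DD_n}$ is the
predictor from the introduction.

\section{Support vector machines for additive models}\label{sec:main}

\subsection{Model and assumptions}

Now let $\cX=\cX_1\times\dots\times\cX_s$. Given sets $\cF_j$ of real functions
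on $\cX_j$, the \emph{additive model} $\cF=\cF_1+\dots+\cF_s$ consists of the
functions
\[
  (x_1,\dots,x_s)\;\mapsto\;f_1(x_1)+\dots+f_s(x_s),
  \qquad f_j\in\cF_j .
\]
Given kernels $k_j$ on $\cX_j$ with RKHSs $H_j$, the \emph{additive kernel} is
$k(x,x')=\sum_{j=1}^s k_j(x_j,x_j')$. Its RKHS is identified by a classical
result of \citet{Aronszajn}, see also \citet[Theorem~2]{CH}.

\begin{Lemma}\label{lem:sum}
The RKHS of the additive kernel is $H=H_1+\dots+H_s$.
\end{Lemma}

\noindent\textbf{Main assumptions}
{\itshape
\begin{enumerate}
\item[(i)] Each $\cX_j$ is a complete separable metric space, each $k_j$ is
  continuous and bounded, and $k$ is the additive kernel.
\item[(ii)] The output space $\cY$ is a closed subset of $\R$.
\item[(iii)] $L$ is a convex and Lipschitz continuous loss function in the
  sense of Section~\ref{sec:background}.
\end{enumerate}}
\noindent
Section~\ref{sec:background} then applies to $\cX$ and $k$. Christmann and
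Hable also require $L(x,y,y)=0$, which will not be used.

\subsection{Consistency}

Denote the marginal distribution of $\P$ on $\cX_j$ by $\P_{\cX_j}$, and put
$\cR^*_{\P,\cF}=\inf_{f\in\cF}\cR_\P(f)$. As the loss is shifted, this infimum
can be $-\infty$. That case is included in the theorem, with convergence
understood in $[-\infty,\infty)$.

\begin{Theorem}[Christmann and Hable]\label{thm:consistency}
Suppose that the main assumptions hold and that, for $1\le j\le s$,
\[
  H_j\;\subset\;\cF_j\;\subset\;\mathcal{L}_1(\P_{\cX_j})
\]
with $H_j$ dense in $\cF_j$ for $\|\cdot\|_{L_1(\P_{\cX_j})}$. If $\lb_n>0$,
$\lb_n\to0$, and $\lb_n^2n\to\infty$, then
\[
  \cR_\P(f_{\DD_n,\lb_n})\;\longrightarrow\;\cR^*_{\P,\cF}
  \qquad\text{in probability.}
\]
\end{Theorem}

We deduce the theorem from the following bound, which holds in the general
setting of Section~\ref{sec:background}.

\begin{Proposition}\label{prop:value}
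For every distribution $\P$, every $\lb>0$, and every $n\ge1$,
\begin{equation}\label{eq:main}
  \lb\,\Ex\hn{f_{\DD_n}-f_\P}^2
  \;\le\;V(\P)-\Ex\,V(\DD_n)
  \;\le\;\frac{\rho^2}{4\lb n}\,.
\end{equation}
\end{Proposition}

For the pinball loss, Theorem~\ref{thm:consistency} implies convergence of the
predictors themselves. This is the second consistency result of
\citet[Theorem~4]{CH}. It uses the distance
$d_0(f,g)=\int\min\{1,|f-g|\}\,d\P_\cX$.

\begin{Corollary}\label{cor:quantile}
In the situation of Theorem~\ref{thm:consistency}, let $L=L_\tau$. Suppose that
$q\in\cF$ and that $q(x)$ is the only $\tau$-quantile of $\P(\cdot\,|\,x)$ for
$\P_\cX$-almost all $x$. Then $d_0(f_{\DD_n,\lb_n},q)\to0$ in probability.
\end{Corollary}

\section{Example}\label{sec:example}

Classification with purely random labels shows that (\ref{eq:main}) cannot be
improved for any $\lb$ and $n$ with $2\lb n\ge1$. Take $s=1$, $\cX=\N$,
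$k(x,x')=\mathbf{1}\{x=x'\}$, and the hinge loss. Then $H$ is the space of
square summable sequences and $\rho=1$. Let $\P$ be uniform on
$\{1,\dots,m\}\times\{-1,1\}$. Since $\max\{0,1-t\}+\max\{0,1+t\}\ge2$, we have
$\cR_\P\ge0$ and hence $f_\P=0$.

If $X_1,\dots,X_n$ are distinct, (\ref{eq:svm}) can be minimized one coordinate
at a time. The minimizer equals $Y_i/(2\lb n)$ at $X_i$ and vanishes elsewhere,
so that
\[
  \lb\hn{f_{\DD_n}-f_\P}^2=\frac1{4\lb n}\,.
\]
The probability of this event tends to one as $m\to\infty$. Both inequalities
in (\ref{eq:main}) therefore become equalities in the limit.

\section{Discussion}\label{sec:discussion}

Like the original proof, ours splits the error at the SVM $f_{\P,\lb_n}$, and
the density argument for the deterministic part is that of Christmann and
Hable. The simplification lies in the random part. A mean square bound of the
order given in (\ref{eq:main}) also follows from the representer theorem, so it
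is the proof of the bound which we put forward as new. It uses only
(\ref{eq:lip}), (\ref{eq:growth}), and Fubini's theorem. Nothing is
differentiated, and so the kinks of the hinge loss and the pinball loss need no
attention.

The stability argument starts from the same two inequalities, and the saving
over it is accordingly smaller than the saving over the original proof. That
argument has to integrate the loss of a predictor at the very observations from
which the predictor was computed. It needs two intermediate results to do so: a
comparison of the minimizers for neighbouring samples, and an exchange identity
which expresses the gap between true and empirical risk through such
minimizers. Both are absent here. Each step involves only one minimizer, and
the loss at an observation is integrated only for functions which do not depend
on that observation. The empirical SVM appears once, in the last line of the
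proof of Proposition~\ref{prop:value}.

The additional steps of the stability method do bring something that our
argument does not. They give risk consistency under the weaker condition
$\lb_nn\to\infty$, and with considerably more work they give high probability
bounds of order $1/(\lb n)$, see \citet{NN}. Our argument controls the distance
to $f_\P$ in $H$. By Section~\ref{sec:example}, the condition
$\lb_n^2n\to\infty$ of Theorem~\ref{thm:consistency} is the right one for doing
so uniformly in $\P$.

The robustness results stated by Christmann and Hable are instances of earlier
theorems for general kernels. They are independent of
Theorem~\ref{thm:consistency} and have not been treated here.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $f,g\in H$ and $0<t<1$. In the inequality $V(\Q)\le J_\Q(tf+(1-t)g)$, use
the convexity of $\cR_\Q$ and expand the squared norm. This gives
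\[
  \lb\,t(1-t)\hn{f-g}^2
  \;\le\;t\big(J_\Q(f)-V(\Q)\big)+(1-t)\big(J_\Q(g)-V(\Q)\big).
\]
With $t=\frac12$, we see that a minimizing sequence is a Cauchy sequence. Its
limit $f_\Q$ is a minimizer because $J_\Q$ is continuous. Taking $g=f_\Q$,
dividing by $t$, and letting $t\downarrow0$ yields (\ref{eq:growth}), and hence
uniqueness.

For $\Q$ as in the last assertion, $J_\Q(f)$ is measurable in $(z_1,\dots,z_i)$
and continuous in $f$. For a non-empty closed set $A\subset H$, the infimum
$\inf_AJ_\Q$ can be taken over a countable dense subset of $A$ and is therefore
measurable. The case $A=H$ covers $V(\Q)$. By (\ref{eq:growth}), the set
$\{f_\Q\in A\}$ equals $\{\inf_AJ_\Q=V(\Q)\}$, so $f_\Q$ is measurable too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
In $H_1\oplus\dots\oplus H_s$, let $E$ be the closed span of the vectors
$\Psi(x)=\big(k_1(\cdot,x_1),\dots,k_s(\cdot,x_s)\big)$, $x\in\cX$. The linear
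map $w\mapsto\langle w,\Psi(\cdot)\rangle$ sends $(f_1,\dots,f_s)$ to
$f_1+\dots+f_s$ and has null space $E^\perp$. It thus identifies the Hilbert
space $E$ with $H_1+\dots+H_s$. Under this identification $\Psi(x)$ becomes
$k(\cdot,x)$, which is the reproducing property.
\end{proof}

With these standard facts in place, we come to the core of the argument.

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Let $\Q$ be a finite nonnegative measure, $z\in\cZ$, and $f\in H$, and put
$r=\hn{f-f_\Q}$. By (\ref{eq:growth}) and (\ref{eq:lip}),
\begin{align*}
  J_\Q(f)+\frac{\ell_z(f)}{n}
  &\;\ge\;V(\Q)+\frac{\ell_z(f_\Q)}{n}+\lb r^2-\frac{\rho r}{n}\\
  &\;\ge\;V(\Q)+\frac{\ell_z(f_\Q)}{n}-\frac{\rho^2}{4\lb n^2}\,.
\end{align*}
Take the infimum over $f$ and integrate with respect to $\P(dz)$. Since
$V(\Q)+\frac1n\cR_\P(f_\Q)=J_{\Q+\P/n}(f_\Q)\ge V(\Q+\frac1n\P)$, we obtain
\begin{equation}\label{eq:step}
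  \int V\big(\Q+\tfrac1n\delta_z\big)\,\P(dz)
  \;\ge\;V\big(\Q+\tfrac1n\P\big)-\frac{\rho^2}{4\lb n^2}\,.
\end{equation}
Now pass from $\Q_0=\P$ to $\Q_n=\DD_n$ through the distributions
\[
  \Q_i=\frac{\delta_{Z_1}+\dots+\delta_{Z_i}+(n-i)\,\P}{n}\,.
\]
For $1\le i\le n$ and fixed $Z_1,\dots,Z_{i-1}$, apply (\ref{eq:step}) to the
nonnegative measure $\Q=\Q_{i-1}-\frac1n\P$. The variables $V(\Q_i)$ are
bounded and measurable, so Fubini's theorem gives
$\Ex\,V(\Q_i)\ge\Ex\,V(\Q_{i-1})-\rho^2/(4\lb n^2)$. Summing over $i$ proves
the second inequality in (\ref{eq:main}).

For the first one, note that $\Ex\,J_{\DD_n}(f_\P)=V(\P)$, and take
expectations in the following case of (\ref{eq:growth}):
\[
  \lb\hn{f_{\DD_n}-f_\P}^2\;\le\;J_{\DD_n}(f_\P)-V(\DD_n).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Put $a_n=\cR_\P(f_{\P,\lb_n})$. By (\ref{eq:lip}) and (\ref{eq:main}),
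\[
  \Ex\big(\cR_\P(f_{\DD_n,\lb_n})-a_n\big)^2
  \;\le\;\frac{\rho^4}{4\lb_n^2n}\;\longrightarrow\;0,
\]
so it suffices to show that $a_n\to\cR^*_{\P,\cF}$. Lemma~\ref{lem:sum} gives
$H\subset\cF$. Hence, by the definition of $f_{\P,\lb_n}$,
\[
  \cR^*_{\P,\cF}\;\le\;a_n\;\le\;\cR_\P(h)+\lb_n\hn{h}^2
  \qquad\text{for all }h\in H .
\]
For $f=f_1+\dots+f_s$ with $f_j\in\cF_j$, and $h=h_1+\dots+h_s$ with
$h_j\in H_j$, it follows that
\[
  \limsup_{n\to\infty}a_n\;\le\;\cR_\P(h)
  \;\le\;\cR_\P(f)+|L|_1\sum_{j=1}^s\|h_j-f_j\|_{L_1(\P_{\cX_j})} .
\]
By density, the last sum can be made arbitrarily small. Taking the infimum over
$f\in\cF$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Let $F_x$ be the distribution function of $\P(\cdot\,|\,x)$, and define
$c_x(t)=\int_0^t\big(F_x(q(x)+u)-\tau\big)\,du$. From
$L_\tau(x,y,b)-L_\tau(x,y,a)=\int_a^b(\mathbf{1}\{y\le u\}-\tau)\,du$ and
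Fubini's theorem, we get
\[
  \cR_\P(f)-\cR_\P(q)=\int c_x\big(f(x)-q(x)\big)\,\P_\cX(dx),
  \qquad f\in\cF .
\]
For almost all $x$, uniqueness of the quantile implies that $F_x<\tau$ to the
left of $q(x)$ and $F_x>\tau$ to its right. Thus $c_x\ge0$, and so
$\cR_\P(q)=\cR^*_{\P,\cF}$. Moreover, for fixed $\ve>0$ and all $|t|\ge\ve$, we
have $c_x(t)\ge w(x):=\min\{c_x(\ve),c_x(-\ve)\}>0$. For $\eta>0$ and every
$t\in\R$, this gives
\[
  \min\{1,|t|\}\;\le\;\ve+\mathbf{1}\{w(x)\le\eta\}+c_x(t)/\eta .
\]
Put $t=f_{\DD_n,\lb_n}(x)-q(x)$ and integrate to obtain
\[
  d_0(f_{\DD_n,\lb_n},q)\;\le\;\ve+\P_\cX(w\le\eta)
  +\frac{\cR_\P(f_{\DD_n,\lb_n})-\cR^*_{\P,\cF}}{\eta}\,.
\]
The first two terms become arbitrarily small when we choose first $\ve$ and
then $\eta$. The third tends to zero in probability by
Theorem~\ref{thm:consistency}.
\end{proof}

\end{document}
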